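# The Anchoring Threshold: Sharp Generalization Rates for Plasticity-Anchored Initialization in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner must choose where each new task starts. Plasticity-Anchored Initialization (PAI) starts it at a mixture of the last task endpoint and the average of all past endpoints, with weight $\beta$ on the average. The existing guarantee is a generalization bound no larger than the corresponding bound for sequential SGD. It leaves open how large the generalization gap can actually be, and whether anchoring reduces it. For smooth nonconvex losses and a constant learning rate, we determine the worst-case gap of PAI up to a logarithm of the dimension. There is a sharp threshold at $\beta_c=1-1/A$, where $A$ is the expansion factor of one task. Over $T$ tasks, in any fixed dimension $d\ge3$, the worst-case gap is $\Theta(T^{-1/2})$ for $0<\beta\le\beta_c$. For $\beta>\beta_c$ it is $\Theta(T^{-(1+\gamma)/(1+2\gamma)})$, where $\gamma=(A-1)/(1-(1-\beta)A)$. Both rates improve the existing bound by a power of $T$. Our upper bounds also cover mini-batches and data-independent replay. Consequently, anchoring improves the worst case of sequential SGD polynomially if and only if $\beta>\beta_c$.

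## 1 Introduction

In continual learning (CL), one model is trained on a long sequence of tasks. Sequential SGD (CL-SGD) starts each task where the previous one ended. On a nonconvex loss, every later task can then magnify the effect of an early training example.

Anonymous (2027) proposed Plasticity-Anchored Initialization (PAI), which starts task $t$ at
$$y_0^t=(1-\beta)z^t+\beta x^t .$$
Here $z^t$ is the last endpoint and $x^t$ is the average of past endpoints. Their main theorem bounds the expected generalization gap of PAI by a quantity no larger than their bound for CL-SGD. As they note, this compares two upper bounds and does not order the gaps themselves. Their analysis also excludes mini-batches and replay. This leaves the following question.

*How large can the generalization gap of PAI be, and for which $\beta$ is it smaller than that of CL-SGD?*

Suppose that each task has $n$ examples and takes $K$ steps of size $\eta$, with batch size $b$, on an $L$-smooth loss in $\mathbb R^d$. Put
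$$A=(1+L\eta)^K,\qquad \beta_c=1-\frac1A,\qquad \gamma=\frac{A-1}{1-(1-\beta)A},\qquad N=T\min\{n,bK\}.$$
For $\beta>\beta_c$, we show that the worst-case gap is
$$\frac1{nT}\min\Big\{T^{\gamma},\ N^{\frac{\gamma}{1+\gamma}},\ (dN)^{\frac{\gamma}{1+2\gamma}}\Big\}$$
up to a factor $O(\log d)$, uniformly in $n,K,b,T$ and $d\ge3$. Table 1 shows the rates for a fixed model trained on a growing stream.

**Table 1:** Dependence on $T$ for fixed $n,K,\eta$ and $d\ge3$, with $b=1$, over bounded, Lipschitz, smooth losses.

| Anchoring weight | Bound of Anonymous (2027) | Worst-case gap (this paper) |
|---|---|---|
| $\beta=0$ (CL-SGD) | does not tend to $0$ | $T^{-1/2}$, up to $\sqrt{\log T}$ |
| $0<\beta\le\beta_c$ | does not tend to $0$ | $\Theta(T^{-1/2})$ |
| $\beta_c<\beta\le1$ | $\Omega(T^{-1/(1+\gamma)})$ | $\Theta(T^{-(1+\gamma)/(1+2\gamma)})$ |

Our **main contributions** are the following.

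- We prove a generalization bound for PAI under any learning-rate schedule, with mini-batches and data-independent replay. It never exceeds the earlier bound. For $\beta>\beta_c$ it gives the faster rate in Table 1 with no additional assumption on the loss.
- We prove lower bounds on the generalization gap itself that match up to $O(\log d)$. The hard losses are globally bounded, Lipschitz and smooth.
- We show that the worst-case gap of PAI is polynomially smaller than that of CL-SGD when $\beta>\beta_c$. When $\beta\le\beta_c$, it is smaller by at most a logarithmic factor.

## 2 Related Work

**Generalization in Continual Learning.** The closest work is Anonymous (2027), from which we take the algorithm, the assumptions and the propagation coefficients. Zheng et al. (2026) give dimension-free stability bounds for sequential SGD, treating nonconvex losses under decaying learning rates. Gong et al. (2026) bound the gap of replay methods by information-theoretic quantities. The interpolation in PAI resembles that of Schedule-Free optimization (Defazio et al., 2024). For that method, Song et al. (2025) find a $\beta$-dependent threshold for divergence on quadratics.

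**Stability and Model Complexity.** Hardt et al. (2016) introduced the expansion argument that we use. They obtained exponents of the form $\gamma/(1+\gamma)$ for SGD with harmonic steps. Zhang et al. (2021) refined this for multiple passes, and used negative curvature to prove lower bounds on uniform stability. Such lower bounds do not imply a large generalization gap. Liu et al. (2017) observed that a stable output concentrates in a small ball, whose complexity then controls generalization. Feldman & Vondrák (2019) analyze stable algorithms by splitting the sample into blocks. We combine these two ideas, with blocks sorted by influence.

**Lower Bounds by Memorization.** For nonsmooth convex losses, Schliserman et al. (2024) and Livni (2024) prove dimension-dependent lower bounds for gradient descent by storing the sample in the iterate. We follow this principle in a smooth setting, where the code must be written at a very small scale. Our encoder uses the random Fourier features of Rahimi & Recht (2007).

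## 3 Methodology

**Problem Setup.** Examples are indexed by $a=(t,j)\in\mathcal I=[T]\times[n]$, and $t(a)$ denotes the task of $a$. The examples $\xi_a\sim\mathcal D_{t(a)}$ are independent. The loss is $\ell(w;\xi)$ with $w\in\mathbb R^d$, and $F_t(w)=\mathbb E_{\xi\sim\mathcal D_t}\ell(w;\xi)$. All vector norms are Euclidean.

### 3.1 PAI with Mini-Batches and Replay

PAI starts from $x^1=z^1=w_0$. In task $t$ it sets $y=y_0^t=(1-\beta)z^t+\beta x^t$ and performs
$$y\leftarrow y-\eta_m\sum_{a\in\mathcal I}\pi_{m,a}\nabla\ell(y;\xi_a),\qquad m=(t-1)K+1,\dots,tK,$$
with deterministic $\eta_m\ge0$. It then sets $z^{t+1}=y$ and $x^{t+1}=(1-1/t)x^t+z^{t+1}/t$. The output is $W=z^{T+1}$. The case $\beta=0$ is CL-SGD.

A seed $\omega$, independent of the data, determines $w_0$ and the probability vectors $\pi_m$. Each $\pi_m$ is supported on at most $b$ examples from the current and earlier tasks. This includes shuffling, reservoir replay and all-data replay. The *standard sampler* averages $b$ independent uniform draws from the current task, independently at each step. With $b=1$ it is the protocol of Anonymous (2027).

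An example is *used* if it receives positive weight at some step. Put $s=\min\{n,bK\}$ and $N=sT$. At most $st$ examples are used during the first $t$ tasks.

### 3.2 The Influence of an Example

Let $A_q=\prod_{m=(q-1)K+1}^{qK}(1+L\eta_m)$, and consider the scalar recursion
$$z^{q+1}=A_q\big((1-\beta)z^q+\beta x^q\big),\qquad x^{q+1}=\Big(1-\frac1q\Big)x^q+\frac{z^{q+1}}q. \tag{1}$$
Let $\nu_t$ be the value of $z^{T+1}$ when (1) starts from $(x^{t+1},z^{t+1})=(1/t,1)$. This is the coefficient $\nu_{T+1}^{(\beta;t)}$ of Anonymous (2027). Let $H_t$ be the value of $z^{T+1}$ when (1) starts from $(x^t,z^t)=(1,1)$, so that $H_{T+1}=1$.

For a step $m$ of task $t$, and for an example $a$, define
$$\Gamma_m=\nu_t\prod_{m'=m+1}^{tK}(1+L\eta_{m'}),\qquad \Delta_a=2\sigma_{t(a)}\sum_{m=1}^{TK}\pi_{m,a}\,\eta_m\Gamma_m ,$$
with $\sigma_t$ as in Assumption 4.3 below. We call $\Delta_a$ the *influence* of $a$. It depends on the seed but not on the data.

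### 3.3 Discussion

A stability bound charges each example the smaller of its influence and the loss range. However, $d$ parameters may be unable to fit all the influential examples at once. Informally, the $M$ most influential examples contribute about $\min\{M,\sqrt{dM}\}$ to $nT$ times the gap. The others contribute about $(N/M)^\gamma$. Balancing these terms gives the rate, which the next section makes precise.

## 4 Theoretical Analysis

**Setup.** We study the expected generalization gap
$$\mathcal E_{\rm gen}=\frac1{nT}\sum_{a\in\mathcal I}\mathbb E\big[F_{t(a)}(W)-\ell(W;\xi_a)\big].$$
The assumptions are those of Anonymous (2027), except that we permit $L_G=\infty$.

**Assumption 4.1 (Smoothness).** *Each $\nabla\ell(\cdot;\xi)$ is $L$-Lipschitz on $\mathbb R^d$, where $L>0$.*

**Assumption 4.2 (Terminal Control).** *There is a deterministic convex set $\mathcal C$ that contains $W$ almost surely. On $\mathcal C$, we have $0\le\ell(\cdot;\xi)\le U$ and $\|\nabla\ell(\cdot;\xi)\|\le L_G$ for all $\xi$, where $U>0$.*

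**Assumption 4.3 (Gradient Discrepancy).** *For all $w$ and all $\xi,\xi'\in\operatorname{supp}\mathcal D_t$, we have $\|\nabla\ell(w;\xi)-\nabla\ell(w;\xi')\|\le2\sigma_t$. We write $\sigma=\max_t\sigma_t$.*

**Definition 4.4 (Worst-Case Gap).** *Fix $L,L_G,U,\sigma\in(0,\infty)$. For PAI with weight $\beta$ and the standard sampler, $\mathcal E^\star_\beta$ is the supremum of $|\mathcal E_{\rm gen}|$ over all problems satisfying Assumptions 4.1–4.3 with $\mathcal C=\mathbb R^d$ and $\sigma_t=\sigma$.*

For a constant learning rate $\eta>0$, we use $A,\beta_c,\gamma$ as in Section 1. Positive constants $c,C$ may change between occurrences and depend only on $(\beta,A,L,L_G,U,\sigma)$. In particular, for a given $A$ they do not depend on $n,K,b,T,d$. The symbol $C_0$ denotes an absolute constant.

The threshold first appears in the following lemma.

**Lemma 4.5 (Amplification Threshold).** *Let the learning rate be constant and let $t\in[T]$. If $\beta>\beta_c$, then*
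$$c\,(T/t)^\gamma\le H_t\le C\,(T/t)^\gamma .$$
*If $\beta\le\beta_c$, then $H_t\ge\exp\big(c(T+1-t)/\sqrt T\big)$.*

For the standard sampler with $b=1$, Theorem 4.7 of Anonymous (2027) states that
$$|\mathcal E_{\rm gen}|\le\frac1T\sum_{t=1}^T\min_{0\le k_0\le K}\bigg\{\frac{Uk_0}n+\frac{2L_G\sigma_t\nu_t}{nL}\Big[\prod_{m=(t-1)K+k_0+1}^{tK}(1+L\eta_m)-1\Big]\bigg\}. \tag{2}$$
Our first theorem strengthens (2). For $B\subseteq\mathcal I$, put $V_B=\sum_{a\in B}\Delta_a^2$ and
$$\mathcal R(B)=\min\bigg\{\sum_{a\in B}\min\big\{U,\ \min(\sigma_{t(a)},L_G)\Delta_a\big\},\ \ C_0U\sqrt{d|B|\log\big(e+\sigma\sqrt{V_B}/U\big)}\bigg\}.$$

**Theorem 4.6 (Generalization bound of PAI).** *Under Assumptions 4.1–4.3, for every $\beta\in[0,1]$, every schedule and every sampler of Section 3.1,*
$$|\mathcal E_{\rm gen}|\le\frac1{nT}\,\mathbb E_\omega\min_{\mathcal P}\sum_{B\in\mathcal P}\mathcal R(B),$$
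*where $\mathcal P$ ranges over the partitions of $\mathcal I$. For the standard sampler with $b=1$ and $L_G<\infty$, the right-hand side is at most that of (2).*

To state the rates, define for $D\ge1$
$$\Phi_\beta(D)=\begin{cases}\min\big\{T^\gamma,\ N^{\frac\gamma{1+\gamma}},\ (DN)^{\frac\gamma{1+2\gamma}}\big\},&\beta>\beta_c,\\[3pt] \min\{N,\sqrt{DN}\},&\beta\le\beta_c.\end{cases}$$

**Theorem 4.7 (Upper bounds at a constant learning rate).** *Under Assumptions 4.1–4.3, the following hold for every sampler of Section 3.1.*

*(a) If $\beta>\beta_c$, then*
$$|\mathcal E_{\rm gen}|\le \frac{C}{nT}\,\Phi_\beta\big(d\log(ed)\big),$$
*where $C$ does not depend on $L_G$.*

*(b) Suppose that $\|\nabla\ell\|\le L_G<\infty$ on all of $\mathbb R^d$. For every $\beta>0$,*
$$|\mathcal E_{\rm gen}|\le\frac C{nT}\min\{N,\sqrt{dN}\}.$$
*For $\beta=0$ the same holds with $d\log(eT)$ in place of $d$.*

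**Theorem 4.8 (Matching lower bound).** *Let the learning rate be constant, $d\ge3$ and $\beta\in[0,1]$. If $\beta\le\beta_c$, assume also that $T\ge C\log^2(es)$. Then*
$$\mathcal E^\star_\beta\ge\frac c{nT}\,\Phi_\beta\big(d/\log(ed)\big).$$

For $\beta>0$, the upper and lower bounds differ by a factor of at most $C\log(ed)$.

**Corollary 4.9 (Sharp threshold).** *Let the learning rate be constant, $d\ge3$ and $T\ge C\log^2(es)$. Then*
$$\frac{\mathcal E_\beta^\star}{\mathcal E_0^\star}\le C N^{-\frac1{2+4\gamma}}\quad\text{if }\beta>\beta_c,\qquad\qquad \frac{\mathcal E_\beta^\star}{\mathcal E_0^\star}\ge\frac c{\log(eN)}\quad\text{if }\beta\le\beta_c .$$
*Moreover, all entries of Table 1 hold.*

**When anchoring helps.** A perturbation carried by the fast anchor can be multiplied by $(1-\beta)A$ in each task. If this factor is at least one, later tasks can magnify half of the stream's history to constant size, and only the dimension limits overfitting. If it is below one, a lasting perturbation must pass through the slow anchor. There it grows polynomially, and only a vanishing fraction of the stream can be memorized. The exponent $\gamma$ decreases from $\infty$ to $A-1$ as $\beta$ increases from $\beta_c$ to $1$.

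## 5 Conclusion

We determined the worst-case generalization gap of PAI at a constant learning rate, up to a logarithm of the dimension. For a fixed model the order in $T$ is exact, and it is polynomially smaller than the earlier guarantee. Anchoring gives a polynomial advantage over sequential SGD exactly when $(1-\beta)(1+L\eta)^K<1$. Appendix A proves the upper bounds. Appendix B proves the lower bounds and lists the cases that remain open.

## A Upper Bounds for PAI

### A.1 Setup and standard tools

Put $g_a=\mathbb E[F_{t(a)}(W)-\ell(W;\xi_a)\mid\omega]$, so that $nT\mathcal E_{\rm gen}=\mathbb E_\omega\sum_ag_a$. If $a$ is unused, then $g_a=0$. For a constant learning rate, put $h=\eta K$. Then $\log A\le Lh\le A-1$, so $c\le h\le C$.

We use Hoeffding's inequality and the following two results.

- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). Let $f$ be a function of independent variables, and let $f^{(a)}$ be its value after resampling variable $a$. Then $\operatorname{Var}f\le\frac12\sum_a\mathbb E(f-f^{(a)})^2$. Summing over coordinates gives the vector version.
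- **Dudley** (Vershynin, 2018, Section 8.1). Let $Z$ be a centered separable process whose increments $Z(w)-Z(v)$ are sub-Gaussian with variance proxy $\rho(w,v)^2$, for a metric $\rho$. For any fixed $v$, $\mathbb E\sup_w|Z(w)-Z(v)|\le C_0\int_0^{\operatorname{diam}}\sqrt{\log\mathcal N(\rho,\varepsilon)}\,d\varepsilon$, where $\mathcal N$ is the covering number.

### A.2 Propagation of a perturbation

**Lemma A.1 (Influence).** *Fix $\omega$. Replacing $\xi_a$ by another example of its task moves $W$ by at most $\Delta_a$. Moreover,*
$$L\sum_{m>(t-1)K}\eta_m\Gamma_m=H_t-1. \tag{3}$$

*Proof.* Step $m$ turns a distance $\delta$ between the two runs into at most $(1+L\eta_m)\delta+2\sigma_{t(a)}\eta_m\pi_{m,a}$. The anchor operations are convex combinations, so the triangle inequality applies to them. The distances are therefore dominated by a linear recursion with nonnegative coefficients. In this recursion, a unit added at step $m$ contributes $\Gamma_m$ to the output. Summing over $m$ gives $\Delta_a$.

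For (3), run (1) one step at a time from $(1,1)$ and subtract $1$ from every variable. The anchor operations are unchanged. Step $m$ becomes $\delta\mapsto(1+L\eta_m)\delta+L\eta_m$, and the initial state is zero. The same superposition gives (3). ∎

*Proof of Lemma 4.5.* Start (1) from $x^t=z^t=1$, and put $\lambda=(1-\beta)A$.

**Step 1: monotonicity.** If $z^q\ge x^q>0$, then $z^{q+1}\ge Ax^q$, and hence $x^q\le x^{q+1}\le z^{q+1}$. Also $z^{t+1}=A\ge z^t$ and
$$z^{q+1}-z^q=\lambda(z^q-z^{q-1})+\beta A(x^q-x^{q-1}).$$
By induction, both sequences are nondecreasing and $z^q\ge x^q\ge1$. All iterates, including those inside tasks, therefore lie in $[1,H_t]$. This step holds for any $A\ge1$.

**Step 2: upper bound for $\beta>\beta_c$.** Here $\lambda<1$ and
$$z^{q+1}=\lambda z^q+(1-\lambda)(1+\gamma)x^q .$$
Induction and Step 1 give $z^{q+1}\le(1+\gamma)x^q$, so $x^{q+1}\le(1+\gamma/q)x^q$. Thus $H_t\le(1+\gamma)x^T\le(1+\gamma)e^\gamma(T/t)^\gamma$.

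**Step 3: lower bound for $\beta>\beta_c$.** Let $\zeta_q=1+\gamma-z^{q+1}/x^q\in[0,\gamma]$. For $q>t$ we have $x^{q-1}/x^q\ge1-\gamma/(q-1)$, and therefore
$$\zeta_q=\lambda\Big(1+\gamma-(1+\gamma-\zeta_{q-1})\frac{x^{q-1}}{x^q}\Big)\le\lambda\zeta_{q-1}+\frac{\gamma(1+\gamma)}{q-1}.$$
The sum $\Sigma=\sum_{q=t}^T\zeta_q/q$ then satisfies $\Sigma\le\gamma+\lambda\Sigma+\gamma(1+\gamma)$, so $\Sigma\le C$. Since $x^{q+1}/x^q=1+(\gamma-\zeta_q)/q$,
$$\log H_t\ge\log x^{T+1}\ge\sum_{q=t}^T\Big(\frac{\gamma-\zeta_q}q-\frac{\gamma^2}{2q^2}\Big)\ge\gamma\log\frac Tt-C.$$

**Step 4: the case $\beta\le\beta_c$.** If $\beta=0$, then $H_t=A^{T+1-t}$. Otherwise, $\lambda\ge1$ gives $z^{q+1}\ge z^q+\beta x^q$. Step 1 gives
$$z^{q+1}-x^q\ge(1-1/A)z^{q+1}\ge\beta z^q,$$
so $x^{q+1}\ge x^q+\beta z^q/T$. Hence $z^q+\sqrt T x^q$ grows by a factor of at least $1+\beta/\sqrt T$ per task. It starts at $1+\sqrt T$ and ends at most at $(1+\sqrt T)H_t$. Thus $H_t\ge(1+\beta/\sqrt T)^{T+1-t}$. ∎

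### A.3 From influence to generalization

**Lemma A.2 (One example).** *We have $|g_a|\le\min\{U,\min(\sigma_{t(a)},L_G)\Delta_a\}$.*

*Proof.* The bound $U$ follows from Assumption 4.2. Let $W'$ be the output after replacing $\xi_a$ by an independent copy $\xi_a'$, and put $f=\ell(\cdot;\xi_a')-\ell(\cdot;\xi_a)$. Exchanging the two examples shows that
$$g_a=\mathbb E[f(W)\mid\omega]=-\mathbb E[f(W')\mid\omega].$$
On the convex set $\mathcal C$, the function $f$ is $2\min(\sigma_{t(a)},L_G)$-Lipschitz. Average the two expressions and apply Lemma A.1. ∎

**Lemma A.3 (One block).** *Fix $\omega$ and $B\subseteq\mathcal I$. Let $\bar w$ be a function of the examples outside $B$. Suppose that, conditionally on those examples, $\mathbb E\|W-\bar w\|^2\le R^2$. Then*
$$\Big|\sum_{a\in B}g_a\Big|\le C_0U\sqrt{d|B|\log(e+\sigma R/U)} .$$

*Proof.* Condition on the examples outside $B$. If $R=0$ or $\sigma=0$, the sum vanishes. Otherwise, for $w\in\mathcal C$ put
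$$Z(w)=\sum_{a\in B}\big(F_{t(a)}(w)-\ell(w;\xi_a)\big).$$
The variable $\ell(w;\xi_a)-\ell(v;\xi_a)$ ranges over an interval of length at most $2\min\{U,\sigma\|w-v\|\}$. By Hoeffding's lemma, Dudley's bound applies with $\rho(w,v)=\sqrt{|B|}\min\{U,\sigma\|w-v\|\}$.

Let $Z_j$ be the supremum of $|Z|$ over the points of $\mathcal C$ within distance $2^jR$ of $\bar w$, or zero if there are none. This set has a Euclidean $(\varepsilon/\sigma)$-net with at most $(1+2^{j+1}\sigma R/\varepsilon)^d$ points. Also $\mathbb E|Z(v)|\le U\sqrt{|B|}$ for each fixed $v\in\mathcal C$. Hence
$$\mathbb EZ_j\le U\sqrt{|B|}+C_0\sqrt{d|B|}\int_0^U\sqrt{\log(1+2^{j+1}\sigma R/\varepsilon)}\,d\varepsilon .$$
Efron–Stein gives $\operatorname{Var}Z_j\le U^2|B|$. After enlarging $C_0$,
$$\|Z_j\|_{L^2}\le C_0U\sqrt{(1+j)\,d|B|\log(e+\sigma R/U)}.$$
Finally,
$$|Z(W)|\le Z_0+\sum_{j\ge1}Z_j\mathbf 1\{\|W-\bar w\|>2^{j-1}R\}.$$
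The $j$th event has probability at most $4^{1-j}$. Apply Cauchy–Schwarz to each term and sum the series. ∎

*Proof of Theorem 4.6.* Fix $\omega$ and a block $B$. Let $\bar w$ be the mean of $W$ given the examples outside $B$. By Efron–Stein and Lemma A.1, Lemma A.3 applies with $R^2=V_B$. Together with Lemma A.2, this gives $|\sum_{a\in B}g_a|\le\mathcal R(B)$. Sum over the best partition and average over $\omega$.

For the comparison with (2), use the partition into singletons. Fix $a$ in task $t$ and an integer $0\le k_0\le K$. The probability that $a$ is drawn in the first $k_0$ steps of its task is at most $k_0/n$. On the complementary event, only the later steps contribute to $\Delta_a$. Therefore
$$\mathbb E_\omega\mathcal R(\{a\})\le\frac{Uk_0}n+\frac{2L_G\sigma_t}n\sum_{m=(t-1)K+k_0+1}^{tK}\eta_m\Gamma_m .$$
The sum telescopes to $\nu_t/L$ times the square bracket in (2). Minimize over $k_0$ and average over $a$. ∎

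### A.4 Explicit bounds for a constant learning rate

*Proof of Theorem 4.7(a).* Fix $\omega$ and sort the influences as $\Delta_{(1)}\ge\Delta_{(2)}\ge\cdots$.

**Step 1: decay of the sorted influences.** Let $1\le i\le N$ and $t=\lceil i/s\rceil$. At most $s(t-1)\le i-1$ examples are used before task $t$. By (3), all the others have total influence at most $2\sigma H_t/L$. Removing the $i-1$ largest influences leaves no more than this. Lemma 4.5 now gives
$$\sum_{i'\ge i}\Delta_{(i')}\le C\min\{T,N/i\}^\gamma,\qquad \Delta_{(i)}\le\frac Ci\Big(\frac Ni\Big)^\gamma. \tag{4}$$
The second inequality follows from the first at $\lceil i/2\rceil$.

**Step 2: the first two terms.** Lemma A.2 and (4) give $\sum_a|g_a|\le CT^\gamma$. They also give $\sum_a|g_a|\le Ui+C(N/i)^\gamma$. Taking $i=\lceil N^{\gamma/(1+\gamma)}\rceil$ yields $CN^{\gamma/(1+\gamma)}$.

**Step 3: the third term.** Put $D=d\log(ed)$. If $D\ge N^{\gamma/(1+\gamma)}$, the third term of $\Phi_\beta(D)$ is at least the second, and we are done. Otherwise let
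$$i_*=(N^{2\gamma}/D)^{1/(1+2\gamma)}\in[1,N],\qquad J=\lfloor\log_2i_*\rfloor .$$
Then $(N/i_*)^\gamma=\sqrt{Di_*}=(DN)^{\gamma/(1+2\gamma)}$. By Lemma A.2 and (4), the ranks $i\ge2^J$ contribute at most $C\sqrt{Di_*}$.

For $0\le j<J$, let $B_j$ consist of the examples with ranks in $[2^j,2^{j+1})$. By (4),
$$V_{B_j}\le C2^{-j}(N/2^j)^{2\gamma}=CD\,(i_*/2^j)^{1+2\gamma}.$$
Thus $\log(e+\sigma\sqrt{V_{B_j}}/U)\le C(J-j)\log(ed)$, and
$$\sum_{j<J}\mathcal R(B_j)\le C\sum_{j<J}\sqrt{D\,2^j(J-j)}\le C\sqrt{Di_*}.$$
Theorem 4.6 completes the proof. None of these steps uses $L_G$. ∎

*Proof of Theorem 4.7(b).* At most $N$ examples are used, so $|\sum_ag_a|\le UN$. Each task moves the iterate by at most $hL_G$. For $\beta=0$, apply Lemma A.3 to the used examples, with $\bar w=w_0$ and $R=hL_GT$.

Let $\beta>0$. The identities
$$z^{t+1}-x^t=(z^{t+1}-y_0^t)+(1-\beta)(z^t-x^t),\qquad z^{t+1}-x^{t+1}=(1-1/t)(z^{t+1}-x^t)$$
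give $\|z^{t+1}-x^t\|\le hL_G/\beta$ by induction. Hence $\|x^{t+1}-x^t\|\le hL_G/(\beta t)$, and
$$\|W-x^t\|\le\frac{hL_G}\beta\Big(2+\log\frac Tt\Big).$$
For $j\ge0$, let $B_j$ contain the examples first used in a task in $(2^{-j-1}T,2^{-j}T]$. Then $|B_j|\le2^{-j}N$. For $t=\lfloor2^{-j-1}T\rfloor+1$, the anchor $x^t$ does not depend on these examples. Lemma A.3 applies with $\bar w=x^t$ and $R=C(j+1)$. It follows that
$$\Big|\sum_ag_a\Big|\le C\sum_{j\ge0}\sqrt{dN2^{-j}\log(e+j)}\le C\sqrt{dN}.\qquad∎$$

## B Lower Bounds for PAI

### B.1 Setup and building blocks

Throughout this appendix the learning rate is constant, the sampler is standard and $w_0=0$. Each example carries its task label, so we may specify the loss task by task. The loss does not depend on coordinates that we do not mention.

Let $\pi_a$ be the fraction of the $bK$ draws in task $t(a)$ that select $a$. Within each task,
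$$\sum_a\pi_a=1,\qquad\mathbb E\sum_a\pi_a^2\le\frac1{bK}+\frac1n\le\frac2s. \tag{5}$$

Define $\chi:\mathbb R\to\mathbb R$ by $\chi(0)=0$ and $\chi'(u)=\min\{1,(2-|u|)_+\}$. It is $1$-smooth and equals the identity on $[-1,1]$. It also satisfies $|\chi(u)|\le\min\{|u|,2\}$.

Fix $r\in(0,1]$ with $Lr^2\le U/2$ and $Lr\le L_G$. Define
$$\Xi(v)=\int_0^{\|v\|}\min\{\rho,(2r-\rho)_+\}\,d\rho .$$
This function is $1$-smooth, with $0\le\Xi\le r^2$ and $\|\nabla\Xi(v)\|\le\min\{\|v\|,r\}$. It equals $\|v\|^2/2$ for $\|v\|\le r$.

An *amplifying task* has the deterministic loss $U/2-\mu\Xi(v)$, with $\mu\in[0,L]$. This loss satisfies our assumptions globally. A step taken from $\|v\|\le r$ multiplies $v$ by $1+\mu\eta$. Let $H_t(\mu)$ be $H_t$ with $(1+\mu\eta)^K$ in place of $A$. By continuity, $H_t(\mu)$ takes every value in $[1,H_t]$.

**Lemma B.1 (Response to task displacements).** *Put $\lambda_0=1-\beta$ if $\beta>0$, and $\lambda_0=0$ if $\beta=0$, with the convention $0^0=1$. In any run, let $D_t=z^{t+1}-y_0^t$. There are deterministic coefficients such that*
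$$y_0^q=\sum_{t<q}\kappa_{q,t}D_t,\qquad z^{q+1}=\sum_{t\le q}\kappa_{q,t}D_t,\qquad x^{q+1}=\sum_{t\le q}\kappa'_{q,t}D_t .$$
*Moreover, $\kappa_{t,t}=1$, and there are numbers $\kappa_t$ with*
$$\beta\kappa_t\le\frac1t\le\kappa'_{q,t}\le\kappa_t\le\kappa_{q,t}\le\kappa_t+\lambda_0^{\,q-t}.$$

*Proof.* By linearity, take $D_t=1$ and all other displacements zero, and continue the recursion indefinitely. It starts from $(x^{t+1},z^{t+1})=(1/t,1)$. Afterwards $x$ is nondecreasing, $z$ is nonincreasing, and $0\le z^{q+1}-x^{q+1}\le(1-\beta)^{q-t}$. For $\beta>0$, let $\kappa_t$ be their common limit. For $\beta=0$ we have $z\equiv1$, and we take $\kappa_t=1$. ∎

### B.2 A one-dimensional instance

**Proposition B.2.** *We have $nT\mathcal E_\beta^\star\ge c\min\{H_2,\sqrt s\}$. In particular, $nT\mathcal E_\beta^\star\ge c$.*

*Proof.* An example of task 1 is a uniform sign $\varsigma$, with loss $U/2-\alpha\varsigma\chi(w)$ on $\mathbb R$. For a small constant $\alpha$, the assumptions hold and $\alpha h\le1$. Task 1 then ends with $x^2=z^2=u$, where $u=\alpha h\sum_a\pi_a\varsigma_a$.

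All later tasks are amplifying, with $H:=H_2(\mu)=\min\{H_2,\sqrt s\}$. We always have $|W|\le H|u|$. If $H|u|\le r$, Step 1 of the proof of Lemma 4.5 shows that the run stays in $[-r,r]$. In that case $\chi(W)=W=Hu$. In all cases, therefore,
$$|\chi(W)-Hu|\le2H^2u^2/r .$$

Let $Y$ be the sum of the used signs. Given $\omega$, we have $\mathbb E[Yu]=\alpha h$, $\mathbb EY^2\le s$ and $\mathbb Eu^4\le3(\alpha^2h^2\sum_a\pi_a^2)^2$. Cauchy–Schwarz and (5) give $\mathbb E[|Y|u^2]\le2\sqrt3\alpha^2h^2/\sqrt s$. Hence
$$nT\mathcal E_{\rm gen}=\alpha\,\mathbb E[Y\chi(W)]\ge\alpha^2hH\Big(1-\frac{4\sqrt3\,\alpha hH}{r\sqrt s}\Big)\ge\frac{\alpha^2hH}2$$
when $\alpha$ is small enough. ∎

### B.3 A smooth encoder and its decoders

The next lemma encodes $k$ real numbers in one unit vector. Its smoothness constants do not depend on $k$.

**Lemma B.3.** *For each $k\ge1$ there is an integer $p$ with $2p\le C_0k\log(ek)$, where $p=1$ if $k=1$. There are also functions $\Psi:\mathbb R^k\times\mathbb R^{2p}\to\mathbb R$ and $\psi_1,\dots,\psi_k:\mathbb R^{2p}\to\mathbb R$ with the following properties.*

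1. *Each function is bounded by $C_0$, is $C_0$-Lipschitz and is $C_0$-smooth. Also $\|\nabla_v\Psi(\theta,v)\|\le1$.*
2. *Each $\psi_i$ vanishes near the origin.*
3. *With $\phi(\theta)=\nabla_v\Psi(\theta,0)$, we have $|\psi_i(\phi(\theta))-\sin\theta_i|\le1/64$ for all $\theta$ and $i$.*

*Proof.* **Step 1: frequencies.** For a matrix $\Omega\in\{0,\pm1\}^{p\times k}$, put
$$\phi(\theta)=p^{-1/2}\big(\cos(\Omega\theta)_j,\ \sin(\Omega\theta)_j\big)_{j\le p}.$$
We claim that $\Omega$ can be chosen with $\|\Omega\|_{\rm op}\le C_1\sqrt p$, for an absolute $C_1\ge1$, and with
$$|\sin\theta_i-\sin\theta_i'|\le2\|\phi(\theta)-\phi(\theta')\|+\tfrac1{128}\qquad\text{for all }\theta,\theta',i. \tag{6}$$
For $k=1$, take $\Omega=(1)$. Otherwise take independent entries, equal to $0$ with probability $1/2$ and to each of $\pm1$ with probability $1/4$. A $p\times k$ matrix with $p\ge k$ and independent centered entries in $[-1,1]$ has norm at most $C_1\sqrt p$ with probability at least $3/4$ (Vershynin, 2018, Theorem 4.4.5).

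Let $Q(\theta)=\|\phi(\theta)-\phi(0)\|$. Then $\|\phi(\theta)-\phi(\theta')\|=Q(\theta-\theta')$, and $Q$ is $2\pi$-periodic in each coordinate. On the event above, $Q$ is $C_1$-Lipschitz. Further, $Q(\theta)^2$ is an average of $p$ independent variables in $[0,4]$, with
$$\mathbb EQ(\theta)^2=2-2\prod_{i}\cos^2(\theta_i/2)\ge2\max_i\sin^2(\theta_i/2).$$

Fix a small absolute $\zeta>0$, and take a $\zeta$-net of $[0,2\pi]^k$ with at most $(8\sqrt k/\zeta)^k$ points. Let $p$ be a large enough absolute multiple of $k\log(ek)$, rounded up. By Hoeffding's inequality and a union bound, $Q^2\ge\mathbb EQ^2-\zeta^2$ on the whole net with probability at least $3/4$. On both events,
$$\sqrt2\,|\sin(\theta_i/2)|\le Q(\theta)+(C_1+2)\zeta\qquad\text{for all }\theta,i.$$
Since $|\sin\theta_i-\sin\theta_i'|\le2|\sin((\theta_i-\theta_i')/2)|$, this proves (6) for small $\zeta$.

**Step 2: the encoder.** Write $v=(v_j,v_j')_{j\le p}$ and set
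$$\Psi(\theta,v)=\frac1p\sum_{j=1}^p\Big[\sin(\sqrt p\,v_j)\cos(\Omega\theta)_j+\sin(\sqrt p\,v_j')\sin(\Omega\theta)_j\Big].$$
Then $\nabla_v\Psi(\theta,0)=\phi(\theta)$ and $\|\nabla_v\Psi\|\le1$. As a function of $(\Omega\theta,\sqrt p\,v)$, this is an average of $p$ terms in disjoint variables. In those variables, its gradient has norm $O(p^{-1/2})$ and its Hessian has norm $O(p^{-1})$. The linear change of variables has norm at most $C_1\sqrt p$. This gives property 1 for $\Psi$.

**Step 3: the decoders.** Following McShane's extension formula, let $f_i(v)$ be
$$\inf_\theta\{\sin\theta_i+2\|v-\phi(\theta)\|\},$$
clipped to $[-1,1]$. It is $2$-Lipschitz. By (6), $|f_i(\phi(\theta))-\sin\theta_i|\le1/128$.

We now use the regularization of Lasry & Lions (1986). It approximates a bounded $2$-Lipschitz function on a Hilbert space uniformly within $\varepsilon$ by a $2$-Lipschitz function whose gradient is $O(1/\varepsilon)$-Lipschitz, with an absolute implied constant. Apply it to $f_i$ with $\varepsilon=1/128$. Multiply the result by a fixed smooth function of $\|v\|^2$ that equals $0$ for $\|v\|\le1/2$ and $1$ for $\|v\|\ge1$. Since $\|\phi(\theta)\|=1$, the product $\psi_i$ has all three properties. ∎

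### B.4 Recording, encoding and amplification

**Proposition B.4.** *There is a constant $\tau_0\ge1$ such that the following holds. Let $\tau\ge\tau_0$ and $k$ be powers of two, and put $M=s\tau$. Suppose that $3\tau\le T$, $k\le M$ and $k+2p\le d$, with $p$ from Lemma B.3. Suppose also that $H_{3\tau+1}\ge c_0\sqrt{kM}$ for some $c_0\in(0,1]$. Then*
$$nT\mathcal E_\beta^\star\ge c\sqrt{kM},$$
*where $c$ may also depend on $c_0$.*

*Proof.* Write $w=(u,v)\in\mathbb R^k\times\mathbb R^{2p}$. We choose a small constant $\alpha>0$ first and a small constant $\alpha'>0$ last. Put
$$\epsilon_t=\frac1{3\tau\kappa_t}\quad(t\le3\tau),\qquad\delta=\frac{8\alpha h}{3\sqrt{kM}},\qquad\Lambda=1+\frac1{1-\lambda_0}.$$
By Lemma B.1, $\epsilon_t\le1$ and
$$\sum_{t\le\min\{q,3\tau\}}\epsilon_t\kappa_{q,t}\le\Lambda\qquad\text{for all }q. \tag{7}$$

We define sets $J_t\subseteq[k]$ for $t\le\tau$, and diagonal matrices $R_q$ for $q>\tau$, in two cases.

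- If $k\ge\tau$, split $[k]$ into equal sets $J_1,\dots,J_\tau$. Give $R_q$ the entry $\kappa_t/\kappa_{q,t}$ on $J_t$.
- If $k<\tau$, take $J_t=[k]$ and $R_q=I$.

In both cases $\|R_q\|_{\rm op}\le1$. The tasks are as follows.

- **Recording, $t\le\tau$.** An example consists of a uniform $i\in J_t$ and an independent uniform sign $\varsigma$. Its loss is
$$U/2-\varsigma\big[\alpha\epsilon_t\chi(u_i)+\alpha'\psi_i(v/\varrho)\big],$$
where the deterministic number $\varrho>0$ is defined in Step 3.
- **Waiting, $\tau<t\le2\tau$.** The loss is $U/2$.
- **Encoding, $2\tau<q\le3\tau$.** The loss is $U/2-\alpha\epsilon_q\delta^2\,\Psi(R_qu/\delta,\,v/\delta)$.
- **Amplification, $q>3\tau$.** The loss is $U/2-\mu\Xi(v)$, with $H:=H_{3\tau+1}(\mu)=\max\{1,c_0\sqrt{kM}\}$.

**Step 1: recording.** Since $\nabla\psi_i(0)=0$, we have $v=0$ throughout the first $2\tau$ tasks. In particular, the entire trajectory is independent of $\alpha'$ and $\varrho$.

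Recording task $t$ moves $u$ by at most $\alpha h\epsilon_t$. By (7), $\|u\|\le\alpha h\Lambda\le1$ during recording, for small $\alpha$. Thus $\chi'=1$ at every visited point, and the displacement in task $t$ is exactly $\alpha h\epsilon_tX_t$, where
$$X_t=\sum_{a:\,t(a)=t}\pi_a\varsigma_a\mathbf e_{i_a}.$$
The $X_t$ are independent and centered, and $\mathbb E\|X_t\|^2\le2/s$ by (5). Define
$$\theta=\frac s8\sqrt{\frac kM}\sum_{t\le\tau}X_t,\qquad \bar u_q=\alpha h\sum_{t\le\tau}\epsilon_t\kappa_{q,t}X_t .$$
Our choice of $\delta$ gives $\delta\theta=\alpha h\sum_{t\le\tau}\epsilon_t\kappa_tX_t$.

Let $\mathrm{err}=\max_{2\tau<q\le3\tau}\|R_q\bar u_q/\delta-\theta\|$. If $k\ge\tau$, then $\mathrm{err}=0$. If $k<\tau$, Lemma B.1 gives $\mathrm{err}\le(\alpha h/\delta)\lambda_0^\tau\sum_t\|X_t\|$, whose $L^2$ norm is at most $\frac38\sqrt{kM}\,\lambda_0^\tau\,\tau\sqrt{2/s}$. In both cases,
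$$\|\mathrm{err}\|_{L^2}\le\tau^2\lambda_0^\tau. \tag{8}$$

**Step 2: encoding.** The gradients in encoding task $q$ have norm at most $C_0\alpha\epsilon_q\delta$. By Lemma B.1 and (7), every iterate of this task lies within $C_0\Lambda\alpha h\delta$ of $(\bar u_q,0)$. The argument of $\Psi$ is therefore within $\mathrm{err}+C_0\Lambda\alpha h$ of $(\theta,0)$.

The displacement of $v$ in this task is $\alpha h\delta\epsilon_q\phi_q$, where $\phi_q$ is the average of $\nabla_v\Psi$ over its $K$ steps. Consequently,
$$\|\phi_q\|\le1,\qquad\|\phi_q-\phi(\theta)\|\le C_0(\mathrm{err}+C_0\Lambda\alpha h). \tag{9}$$

**Step 3: amplification.** Suppose first that $\Xi$ is replaced by $\|v\|^2/2$. Every later iterate of $v$ is then a combination of the $\phi_q$ with deterministic nonnegative coefficients. The sum of these coefficients follows the scalar recursion (1), with $(1+\mu\eta)^K$ in place of $A_q$. By Lemma B.1 and (7), this recursion starts from
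$$z^{3\tau+1}\in\alpha h\delta\,[1/3,\Lambda],\qquad x^{3\tau+1}\in\alpha h\delta\,[\beta/3,1/3].$$
Compare it with the solution started from $(1,1)$. All its iterates are at most
$$\Lambda\alpha h\delta H\le\tfrac83\Lambda\alpha^2h^2\le r$$
for small $\alpha$. Since $\|\phi_q\|\le1$, the run stays in $\|v\|\le r$. It therefore coincides with the run that uses $\Xi$.

Let $\varrho$ be the final sum of coefficients. The same comparison gives
$$\varrho\ge\tfrac13(1-\lambda_0)\alpha h\delta H\ge\tfrac89(1-\lambda_0)c_0\alpha^2h^2 . \tag{10}$$
For $\beta=0$, this uses the fact that $x$ does not affect $z$.

Write $W=(u^*,v^*)$. Then $v^*/\varrho$ is a convex combination of the $\phi_q$. By (8), (9) and Lemma B.3,
$$\|\psi_i(v^*/\varrho)-\sin\theta_i\|_{L^2}\le\tfrac1{64}+C_0^2\big(\tau^2\lambda_0^\tau+C_0\Lambda\alpha h\big)\le\tfrac1{32}, \tag{11}$$
provided that $\tau_0$ is large and $\alpha$ is small.

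**Step 4: the assumptions.** Subtract $U/2$ from each loss. In an encoding task, the value, gradient norm and smoothness constant are at most $C_0\alpha\delta^2$, $C_0\alpha\delta$ and $C_0\alpha$, where $\delta\le3\alpha h$. In a recording task, they are at most $2\alpha+C_0\alpha'$, $\alpha+C_0\alpha'/\varrho$ and $\alpha+C_0\alpha'/\varrho^2$.

By (10), we can choose constants $\alpha$ and then $\alpha'$ so that these three quantities are at most $U/2$, $\min\{\sigma,L_G\}$ and $L$. Assumptions 4.1–4.3 then hold with $\mathcal C=\mathbb R^d$.

**Step 5: correlation with the sample.** Let $Y_i$ be the sum of $\varsigma_a$ over the used recording examples with $i_a=i$. Put $P_{a,i}=\mathbb P(i_a=i)$ and $\varpi_a=\frac s8\sqrt{k/M}\,\pi_a$, so that
$$\theta_i=\sum_a\varpi_a\varsigma_a\mathbf 1\{i_a=i\}.$$
For both choices of the sets $J_t$, we have $\sum_{t\le\tau}\mathbf 1\{i\in J_t\}/|J_t|=\tau/k$. Together with (5), this gives
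$$\sum_aP_{a,i}\varpi_a=\tfrac18\sqrt{M/k},\qquad\mathbb E\theta_i^2\le\tfrac1{32},\qquad\mathbb EY_i^2\le M/k.$$

Let $\theta_i^{(a)}$ be $\theta_i$ without the term of $a$, and put $\Sigma_i^2=\mathbb E[\theta_i^2\mid\omega]=\sum_aP_{a,i}\varpi_a^2$. We average over $\varsigma_a$ and use the inequality $\sin\varpi\cos x\ge\varpi-\varpi^2-\varpi|x|$ for $\varpi\ge0$. This gives
$$\mathbb E[Y_i\sin\theta_i\mid\omega]=\sum_aP_{a,i}\sin(\varpi_a)\,\mathbb E[\cos\theta_i^{(a)}\mid\omega]\ge\tfrac18\sqrt{M/k}\,(1-\Sigma_i)-\Sigma_i^2 .$$
Since $M\ge k$ and $\mathbb E\Sigma_i^2\le1/32$, we get $\mathbb E[Y_i\sin\theta_i]\ge\frac1{16}\sqrt{M/k}$. Cauchy–Schwarz and (11) then yield
$$\sum_{i=1}^k\mathbb E[Y_i\psi_i(v^*/\varrho)]\ge\tfrac1{32}\sqrt{kM}. \tag{12}$$

**Step 6: the gap.** Only the recording tasks have random examples. Their population loss is identically $U/2$, and unused examples contribute zero. Define $Y_i'$ as $Y_i$ with $\epsilon_{t(a)}\varsigma_a$ in place of $\varsigma_a$. Then
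$$nT\mathcal E_{\rm gen}=\alpha'\sum_i\mathbb E[Y_i\psi_i(v^*/\varrho)]+\alpha\sum_i\mathbb E[Y_i'\chi(u_i^*)].$$

We bound the second sum. First, $\mathbb E\|Y'\|^2\le M$. Next, amplifying tasks have zero gradient in $u$, so $\|u^*-\bar u_T\|\le C\delta\le C/\sqrt M$ by (7). For $t\le\tau$ we have $\epsilon_t\kappa_{T,t}\le1/(3\tau)+\lambda_0^\tau\le C/\tau$. Independence of the centered $X_t$ then gives $\mathbb E\|\bar u_T\|^2\le C/M$. Since $|\chi(u)|\le|u|$, Cauchy–Schwarz bounds the second sum by $C$ in absolute value.

By (12), $nT\mathcal E_\beta^\star\ge\alpha'\sqrt{kM}/32-C$. Proposition B.2 gives $nT\mathcal E_\beta^\star\ge c$. A fixed convex combination of these two bounds removes the additive constant. ∎

### B.5 Choice of parameters

*Proof of Theorem 4.8.* Put $D=d/\log(ed)\ge1$ and $c_1=1/(1+C_0)$. Since $d\ge3$, every integer $1\le k\le\max\{1,c_1D\}$ satisfies $k+2p\le d$.

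**Case $\beta>\beta_c$.** Let $P=\Phi_\beta(D)$. If $P\le(6\tau_0)^\gamma$, Proposition B.2 suffices. If $P<N^{\gamma/(1+2\gamma)}$, then the minimum defining $P$ is $T^\gamma$, and $T^\gamma<\sqrt s$. Proposition B.2 suffices again, because $H_2\ge cT^\gamma$.

In the remaining case put
$$\tau_*=TP^{-1/\gamma},\qquad k_*=\frac{P^2}{s\tau_*}=\frac{P^{2+1/\gamma}}N\ge1 .$$
The three terms of $\Phi_\beta(D)$ give, in order, $\tau_*\ge1$, $k_*\le s\tau_*$ and $k_*\le D$. Let $\tau$ be the power of two in $[\tau_0\tau_*,2\tau_0\tau_*)$. Let $k$ be the largest power of two that is at most $\max\{1,c_1k_*\}$. Then
$$3\tau<T,\qquad k\le s\tau,\qquad cP\le\sqrt{ks\tau}\le CP .$$
Lemma 4.5 gives $H_{3\tau+1}\ge c(T/\tau)^\gamma\ge cP$. Proposition B.4 therefore applies with a constant $c_0$ and gives $nT\mathcal E_\beta^\star\ge cP$.

**Case $\beta\le\beta_c$.** Let $\tau$ be the power of two in $(T/12,T/6]$. Let $k$ be the largest power of two that is at most $\min\{s\tau,\max(1,c_1D)\}$. The hypothesis on $T$ and Lemma 4.5 give $\tau\ge\tau_0$ and
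$$H_{3\tau+1}\ge e^{c\sqrt T}\ge sT\ge\sqrt{ks\tau}.$$
Proposition B.4 gives $nT\mathcal E^\star_\beta\ge c\sqrt{ks\tau}\ge c\min\{N,\sqrt{DN}\}$. ∎

### B.6 Comparison with sequential SGD

*Proof of Corollary 4.9.* Let $D=d/\log(ed)$. Theorem 4.8 gives $nT\mathcal E_0^\star\ge c\min\{N,\sqrt{DN}\}$.

Suppose that $\beta>\beta_c$. If $D\ge N$, Theorem 4.7(a) bounds the ratio by $CN^{-1/(1+\gamma)}$. If $D<N$, it bounds the ratio by $C\log(ed)(dN)^{-1/(2+4\gamma)}$. Both quantities are at most $CN^{-1/(2+4\gamma)}$.

Suppose that $\beta\le\beta_c$. Use Theorem 4.8 for the numerator and Theorem 4.7(b) for the denominator. If $D\ge N$, the ratio is at least $c$. Otherwise $\log(ed)\le C\log(eN)$, and the ratio is at least $c/\sqrt{\log(ed)\log(eT)}\ge c/\log(eN)$.

For fixed $n,K,d$, the last term of $\Phi_\beta$ is the smallest once $T$ is large. Theorems 4.7 and 4.8 then give the last column of Table 1. The right-hand side of (2) does not depend on $d$ and is valid for every $d$, so it is at least $\sup_d\mathcal E_\beta^\star$. By Theorem 4.8, this supremum is $\Omega(T^{-1/(1+\gamma)})$ for $\beta>\beta_c$ and $\Omega(1)$ otherwise. This gives the middle column. ∎

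### B.7 Scope and remaining cases

The results concern the worst-case expected gap. They do not compare PAI and CL-SGD on an individual problem, and they do not bound forgetting or test accuracy. The hard instances depend on $\beta$ and on the horizon. The constants are not uniform as $\beta$ decreases to $\beta_c$ or to $0$. When $L\eta K$ is large, $\beta_c$ is close to $1$.

Theorem 4.6 holds for every schedule, but we prove matching lower bounds only for a constant learning rate, the standard sampler and $d\ge3$. For $\beta\le\beta_c$, the rate $T^{-1/2}$ uses a global gradient bound, which is stronger than Assumption 4.2. We have not determined the rate in that regime under terminal control alone. The factor $\log d$, and the factor $\sqrt{\log T}$ at $\beta=0$, also remain open.
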